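# A Short Proof of Weak Convergence for Topological Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kim and Lee (2026) asserts that a doubly robust estimator of the topological average treatment effect converges weakly to a Gaussian process. We show that the statement is false as printed, and we give a short proof of a corrected statement with the same estimator and the same conclusion. It suffices to make the product-rate condition uniform in the filtration scale and to impose both of the theorem's alternative regularity conditions. Counterexamples show that no two of these three requirements are enough. The proof uses no entropy bound or Donsker theorem. When the fitted regressions have derivatives bounded in mean square, tightness follows from the Cauchy–Schwarz inequality and the variance of a sample mean.

## 1 Introduction

A treatment may change the shape of an outcome, for instance by opening a loop in a molecule or merging regions of an image. Kim and Lee (2026), hereafter KL, measure such a change by the mean difference between the persistence silhouettes (Chazal et al., 2014) of the two potential outcomes. This effect is a curve. Their confidence bands and their test rest on KL Theorem 5.2, a functional central limit theorem for the augmented inverse-probability-weighted (AIPW) estimator $\hat\psi$.

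The difficult part of such a theorem is tightness. KL, following a strategy of Testa et al. (2025), verify equicontinuity of $\hat\psi$. What is needed is equicontinuity of $\sqrt n(\hat\psi-\psi)$, and their assumptions do not imply it. The result closest to ours is Theorem 4 of Souto and Diamantis (2026). It obtains the limit by an entropy argument, assuming strong overlap, uniform rates, bounded outcomes, and bounded fits with a deterministic Lipschitz constant. Another route is to carry out the whole analysis in a Hilbert space (Luedtke and Chung, 2024). Nie et al. (2026) do this for difference-in-differences and pass to the supremum norm by Sobolev embedding, which requires consistency and product rates in the Sobolev norm.

We use the same embedding, but only for tightness, and we apply it directly to the *estimated* score. The derivatives of the fits then need only stay bounded, and convergence is checked one scale at a time. This removes both of the usual empirical-process steps: a functional limit theorem for the true score, and a uniform bound on the effect of estimating it.

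**Illustrative example.** Suppose the propensity score is off by $\epsilon_n$, and one fitted regression is off by a tent of height $\epsilon_n$ on $(0,2\epsilon_n)$. At each fixed scale the regression is eventually exact, so every pointwise rate condition holds. At the moving scale $t=\epsilon_n$, however, the bias has order $\epsilon_n^2$, which can far exceed $n^{-1/2}$.

**Contributions.** KL Theorem 5.2 cannot be proved as printed, under either of its two regularity conditions (Proposition 6.1). We prove its conclusion under corrected hypotheses (Theorem 5.1 and Corollary 5.2). These are weaker than those of Souto and Diamantis, and our condition on the bias is necessary as well as sufficient. Fits with no regularity are covered after linear interpolation (Corollary 5.3). We also obtain KL's silhouette stability bound from a single differentiation, with a smaller constant, for every exponent for which it is true (Theorem 5.4).

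## 2 Preliminaries: Silhouettes and Random Curves

We rescale the filtration parameter so that its range is $\mathbb T=[0,1]$.

**Weighted silhouettes.** A persistence diagram $\mathcal D$ is here a finite nonempty multiset of points $p=(a_p,b_p)\in\mathbb R^2$ with lifetimes $\ell_p=b_p-a_p>0$. For $r>0$, its silhouette is
$$
\phi(t;\mathcal D)=\frac{\sum_p\ell_p^r\,\Lambda_p(t)}{\sum_p\ell_p^r},\qquad \Lambda_p(t)=\max\{0,\min(t-a_p,\,b_p-t)\}.
$$
It is an average of 1-Lipschitz functions and so is 1-Lipschitz. The limit theorem uses no other property of silhouettes.

**Moduli of continuity.** For $g:\mathbb T\to\mathbb R$, put
$$
\omega(g,\delta)=\sup_{|s-t|\le\delta}|g(s)-g(t)|,\qquad
|g|_S^2=\int_0^1 g'(t)^2\,dt,\qquad
|g|_H^2=\sup_{s\ne t}\frac{|g(s)-g(t)|^2}{|s-t|},
$$
with $|g|_S=\infty$ unless $g$ is absolutely continuous. By Cauchy–Schwarz, $|g|_H\le|g|_S$. Both seminorms are at most 1 for a silhouette.

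**Weak convergence.** We use the classical criterion for $C[0,1]$ (Billingsley, 1999, Theorems 5.1, 7.1 and 7.3). Suppose that continuous processes $U_n$ have convergent finite-dimensional distributions and that
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr\{\omega(U_n,\delta)\ge\varepsilon\}=0\quad\text{for every }\varepsilon>0.\tag{1}
$$
Then $U_n$ converges weakly in $C(\mathbb T)$, hence in $\ell^\infty(\mathbb T)$, to a continuous process with the limiting finite-dimensional distributions.

Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample $Z_1,\dots,Z_n$ from $\mathbb P$, and let $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$. The next lemma supplies (1). All proofs are in Appendix A.

**Lemma 2.1.** *Let $f(t,z)$ be jointly measurable, with $\mathbb Pf(t)^2<\infty$ for each $t$. For all $n$ and $0<\delta\le1$:*

*(a) $\mathbb E\,\omega(\mathbb G_nf,\delta)\le\delta^{1/2}\,(\mathbb P|f|_S^2)^{1/2}$;*

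*(b) $\mathbb E\,\omega(\mathbb G_nf,\delta)\le C\delta^{1/4}\,(\mathbb P|f|_H^2)^{1/2}$, for a universal constant $C$.*

Both bounds are classical in nature. Part (a) is the one-dimensional Sobolev embedding. Part (b) combines symmetrization with Kolmogorov's dyadic argument, in the spirit of Jain and Marcus (1975). Part (a) alone covers the setting of Souto and Diamantis. Part (b) is included to reach KL's first-moment condition (A5′) below.

## 3 Framework

An observation $Z=(X,A,Y)$ consists of covariates, a binary treatment and an outcome. Fix a homology degree and an exponent $r$. Let $\phi$ and $\phi^a$ be the silhouettes of $Y$ and of the potential outcome $Y^a$. The topological average treatment effect is
$$
\psi(t)=\mathbb E\{\phi^1(t)-\phi^0(t)\}.
$$
Write
$$
\pi_a(x)=\Pr(A=a\mid X=x),\qquad \pi=\pi_1,\qquad \mu_a(t,x)=\mathbb E\{\phi(t)\mid X=x,A=a\}.
$$
We compute $\mu_a$ from a regular conditional distribution, so it is 1-Lipschitz in $t$.

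As in KL, we assume throughout that $\phi=\phi^A$, that $A$ and $\phi^a(t)$ are independent given $X$, and that $\pi_a(X)>0$ almost surely. Then $\psi(t)=\mathbb P\{\mu_1(t,X)-\mu_0(t,X)\}$. We do not require $\pi_a$ to be bounded away from zero.

## 4 Estimation

Let $\hat\pi\in(0,1)$, $\hat\mu_0$ and $\hat\mu_1$ be jointly measurable fits. Put $\hat\pi_1=\hat\pi$, $\hat\pi_0=1-\hat\pi$ and $\hat w_a=\mathbf 1\{A=a\}/\hat\pi_a(X)$. KL's AIPW estimator can be written as
$$
\hat\psi(t)=\mathbb P_n\hat\varphi(t),\qquad
\hat\varphi(t)=\sum_{a=0}^1(2a-1)\bigl\{\hat w_a\,\phi(t)+(1-\hat w_a)\,\hat\mu_a(t,X)\bigr\}.\tag{2}
$$
The same formula with the true $\pi_a$ and $\mu_a$ defines the uncentered efficient influence function $\varphi(t)$. We take $\mathbb E|\phi^a(t)|$ and $\mathbb P\varphi(t)^2$ to be finite, so that the target and the limiting covariance are defined.

The operator $\mathbb P$ integrates over $Z$ with the fits held fixed, and $\|\cdot\|$ is the $L_2(\mathbb P)$ norm. With the bias $R_n=\mathbb P\hat\varphi-\psi$, we have
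$$
\sqrt n(\hat\psi-\psi)=\mathbb G_n\hat\varphi+\sqrt n\,R_n.\tag{3}
$$
Given $X$, the expression in braces in (2) has mean $\mu_a+(1-\pi_a/\hat\pi_a)(\hat\mu_a-\mu_a)$. Cauchy–Schwarz therefore gives the usual product bound
$$
|R_n(t)|\le\kappa_n\rho_n(t),\qquad
\kappa_n=\max_a\|1/\hat\pi_a\|_\infty,\qquad
\rho_n(t)=\|\hat\pi-\pi\|\sum_a\|\hat\mu_a(t)-\mu_a(t)\|.\tag{4}
$$

## 5 Inference

KL's assumptions, with their labels, are as follows.

- **(A1)** $\kappa_n=O_{\mathbb P}(1)$.
- **(A2)** The fits are computed from a training sample independent of $Z_1,\dots,Z_n$.
- **(A3)** $\|\hat\varphi(t)-\varphi(t)\|=o_{\mathbb P}(1)$ for each $t$.
- **(A4)** $\rho_n(t)=o_{\mathbb P}(n^{-1/2})$ for each $t$.
- **(A5)** $\sup_{t,x}|\hat\mu_a-\mu_a|=o_{\mathbb P}(1)$ for $a=0,1$, and $\sup_x|\hat\pi-\pi|=o_{\mathbb P}(1)$.
- **(A5′)** $\mathbb E\,\omega(\hat\mu_a(\cdot,X),\delta)\le L\delta$ for $a=0,1$, all $\delta>0$ and a constant $L$.

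KL write (A1) as $\kappa_n<\infty$ and treat the bound as a constant in their proof; our form includes that case. Their (A5) also asks that $\mu_a$ be Lipschitz, which is automatic. The norms in (A3) and (A4) are understood to be finite.

KL Theorem 5.2 asserts that (A1)–(A4), with either (A5) or (A5′), imply
$$
\sqrt n(\hat\psi-\psi)\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathbb T),\tag{5}
$$
where $\mathbb G$ is centered Gaussian with covariance $\operatorname{cov}\{\varphi(s),\varphi(t)\}$. Under these hypotheses either term of (3) can diverge. We control the second term by a uniform version of (A4), and the first by a Sobolev bound or a weaker Hölder bound.

- **(U)** $\sup_t\rho_n(t)=o_{\mathbb P}(n^{-1/2})$.
- **(S)** $\mathbb P|\hat\mu_a(\cdot,X)|_S^2=O_{\mathbb P}(1)$ for $a=0,1$.
- **(H)** $\mathbb P|\hat\mu_a(\cdot,X)|_H^2=O_{\mathbb P}(1)$ for $a=0,1$.

**Example 5.1 (Linear smoothers).** Let $\hat\mu_a(t,x)=\sum_jL_j(x)\phi_j(t)$, where the $\phi_j$ are training silhouettes. Then $|\hat\mu_a(\cdot,x)|_S\le\sum_j|L_j(x)|$, so (S) holds if $\mathbb P(\sum_j|L_j|)^2=O_{\mathbb P}(1)$. In particular, it always holds for nonnegative weights that sum to one.

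**Theorem 5.1.** *Assume (A1)–(A4) and either (S) or (H). Then $\mathbb G$ has a continuous version and $\mathbb G_n\hat\varphi\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathbb T)$. Moreover, (5) holds if and only if $\|R_n\|_\infty=o_{\mathbb P}(n^{-1/2})$. In particular, (5) holds under (U).*

The next statement expresses the correction in terms of KL's own conditions.

**Corollary 5.2.** *Under (A1)–(A3), (U), (A5) and (A5′), the convergence (5) holds. Here (A5) may be weakened to*
$$
\sup_{s,t,x}|\hat\mu_a(s,x)-\hat\mu_a(t,x)|=O_{\mathbb P}(1),\qquad a=0,1,\tag{6}
$$
*which holds for all uniformly bounded fits.*

Condition (A5) was meant to admit rough fits. These can be admitted if they are interpolated first. Put $e_n=\max_a\sup_t\|\hat\mu_a(t)-\mu_a(t)\|$.

**Corollary 5.3.** *Assume (A1)–(A3). Let $m_n$ be positive integers, possibly depending on the training sample, such that*
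$$
1/m_n=o_{\mathbb P}(1),\qquad m_ne_n=O_{\mathbb P}(1),\qquad \|\hat\pi-\pi\|/m_n=o_{\mathbb P}(n^{-1/2}).
$$
*Then (5) holds after each $\hat\mu_a(\cdot,x)$ is replaced by its linear interpolant at the points $k/m_n$. Such $m_n$ exist whenever (U) and (A5) hold.*

In general a valid mesh depends on the unknown error $e_n$. In the common regime $e_n=O_{\mathbb P}(n^{-1/4})$ and $\|\hat\pi-\pi\|=o_{\mathbb P}(n^{-1/4})$, one can take $m_n=\lceil n^{1/4}\rceil$.

Under KL's null hypothesis the two potential diagrams coincide almost surely, so $\psi=0$. Then (5) gives $\sqrt n\|\hat\psi\|_\infty\rightsquigarrow\|\mathbb G\|_\infty$, which is the limit their test uses.

KL accompany the test with a stability bound. Let $W_1(\mathcal D,\mathcal D')$ be the infimum of $\sum_j\|p_j-q_j\|_\infty$ over matchings $(p_j,q_j)$ of the two diagrams, where points may be matched to the diagonal.

**Theorem 5.4.** *For $r\ge1$,*
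$$
\|\phi(\cdot;\mathcal D)-\phi(\cdot;\mathcal D')\|_\infty\le(1+r)\,W_1(\mathcal D,\mathcal D').
$$
*For $0<r<1$, no finite constant can replace $1+r$, even among diagrams with lifetimes at most 1.*

KL Theorem 5.3 has the constant $1+2L_0rc^{r-1}$, where $c$ is the largest lifetime and $L_0$ bounds every $\ell_p^{1-r}$. Since $L_0c^{r-1}\ge1$, Theorem 5.4 implies their bound for $r\ge1$. It refutes their bound for $r<1$, where lifetimes at most 1 allow $L_0=1$. Souto and Diamantis (2026) had already obtained the diagram-independent constant $1+2r$ for $r\ge1$.

## 6 Counterexamples

Corollary 5.2 assumes (U), (A5) and (A5′). None of them can be omitted.

**Proposition 6.1.** *For any two of (U), (A5) and (A5′), there are fits satisfying those two and (A1)–(A4) for which $\sqrt n\|\hat\psi-\psi\|_\infty\to\infty$ in probability.*

All three examples use the same randomized experiment. Let $X\sim\mathrm{Unif}[0,1]$, $A\sim\mathrm{Bernoulli}(1/2)$ and $B\sim\mathrm{Unif}[1/2,1]$ be independent. Both potential outcomes have the diagram $\{(0,B)\}$. Thus $\psi=0$, and $\mu_0=\mu_1=\mu$ does not depend on $x$. We use the deterministic fits $\hat\mu_0=\mu$ and $\hat\mu_1=\mu+g_n$, with $g_n$ and $\hat\pi$ chosen as follows.

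**Moving bias: (U) omitted.** With $\epsilon_n=n^{-1/8}/4$, take
$$
\hat\pi=\tfrac12+\epsilon_n,\qquad g_n(t,x)=(\epsilon_n-|t-\epsilon_n|)_+.
$$

**Rapid oscillation: (A5′) omitted.** With $M_n$ a sufficiently large constant, take
$$
\hat\pi=\tfrac12,\qquad g_n(t,x)=n^{-1/3}\cos(M_ntx).
$$

**Rare spikes: (A5) omitted.** With $K_n=n^{9/10}$ and $h_n=n^{-1/3}$, take
$$
\hat\pi=\tfrac12,\qquad g_n(t,x)=K_n\mathbf 1\{K_nx\le1\}\,(h_n-|t-K_nx|)_+.
$$

In the last two examples the propensity score is exact and (A3) holds uniformly in $t$. Reading KL's pointwise assumptions as uniform ones therefore rescues neither branch of their theorem.

## 7 Discussion

Sample splitting makes the estimated score a fixed function, so its empirical process can be shown to be tight without comparing it with the true score. Pointwise consistency then identifies the limit. The argument applies equally to other uniformly Lipschitz summaries, such as persistence landscapes.

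Two limitations remain. The condition on the bias in Theorem 5.1 is exact, but (H) is only sufficient. We have also not treated the multiplier bootstrap, whose validity KL assume and Souto and Diamantis prove under their stronger conditions.

# Appendix

## A Proofs

**Notation.** We write $\mathbb E_*$ for expectation given the training sample. By (A2), the fits are fixed and the $Z_i$ are i.i.d. under $\mathbb E_*$. We use repeatedly that $\mathbb E(\mathbb G_nh)^2=\operatorname{var}h\le\mathbb Ph^2$ for a fixed function $h$.

### A.1 Proof of Lemma 2.1

In each part we may assume that the right side is finite. Then $\mathbb G_nf$ has continuous paths, since $|\mathbb Pf|_H\le\mathbb P|f|_H<\infty$.

**(a)** By Fubini's theorem, $\mathbb G_nf(t)-\mathbb G_nf(s)=\int_s^t\mathbb G_nf'(u)\,du$, where the prime denotes the derivative in the first argument. Cauchy–Schwarz gives
$$
\mathbb E\,\omega(\mathbb G_nf,\delta)^2\le\delta\int_0^1\mathbb E\{\mathbb G_nf'(u)\}^2du\le\delta\,\mathbb P|f|_S^2 .
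$$

**(b)** Let $D_j(g)=\max_{1\le k\le2^j}|g(k2^{-j})-g((k-1)2^{-j})|$, and choose $m$ with $2^{-m-1}<\delta\le2^{-m}$. Rounding $s$ and $t$ down to multiples of $2^{-j}$ for $j\ge m$ and telescoping shows that, for continuous $g$,
$$
\omega(g,\delta)\le2\sum_{j\ge m}D_j(g).
$$
Let $Q=n^{-1/2}\sum_i\xi_if(\cdot,Z_i)$, where the $\xi_i$ are independent fair signs, and let $(\tilde Z_i)$ be an independent copy of the sample. By Jensen's inequality and the symmetry of $f(\cdot,Z_i)-f(\cdot,\tilde Z_i)$,
$$
\mathbb ED_j(\mathbb G_nf)\le\mathbb ED_j\Bigl(n^{-1/2}\sum_i\xi_i\{f(\cdot,Z_i)-f(\cdot,\tilde Z_i)\}\Bigr)\le2\,\mathbb ED_j(Q).
$$
Given the sample, each of the $2^j$ increments in $D_j(Q)$ has the form $\sum_i\xi_ic_i$ with $\sum_ic_i^2\le2^{-j}\,\mathbb P_n|f|_H^2$. Its fourth moment is at most $3(\sum_ic_i^2)^2$. Bounding the maximum by the sum gives
$$
\mathbb E_\xi D_j(Q)^4\le3\cdot2^{-j}\,(\mathbb P_n|f|_H^2)^2 .
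$$
Two applications of Jensen's inequality yield $\mathbb ED_j(Q)\le3^{1/4}2^{-j/4}(\mathbb P|f|_H^2)^{1/2}$. Summing over $j\ge m$ finishes the proof. ∎

### A.2 Proof of Theorem 5.1

Put $U_n=\mathbb G_n\hat\varphi$.

**Finite-dimensional distributions.** This step is the standard sample-splitting argument (Kennedy et al., 2020, Lemma 2), which KL also use. For each $t$, (A3) gives
$$
\mathbb E_*\{U_n(t)-\mathbb G_n\varphi(t)\}^2\le\|\hat\varphi(t)-\varphi(t)\|^2=o_{\mathbb P}(1).
$$
By the conditional Chebyshev inequality and bounded convergence, $U_n(t)=\mathbb G_n\varphi(t)+o_{\mathbb P}(1)$. The multivariate central limit theorem shows that the finite-dimensional distributions of $U_n$ converge to those of $\mathbb G$.

**Tightness.** Assume (S). The coefficients $\hat w_a$ and $1-\hat w_a$ in (2) do not depend on $t$ and have absolute value at most $\kappa_n$. Hence
$$
|\hat\varphi|_S\le\kappa_n\sum_a\bigl(1+|\hat\mu_a(\cdot,X)|_S\bigr),\qquad\text{so}\qquad V_n:=\mathbb P|\hat\varphi|_S^2=O_{\mathbb P}(1).
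$$
Apply Lemma 2.1(a) under $\mathbb E_*$, and then Markov's inequality. For every $M>0$,
$$
\Pr\{\omega(U_n,\delta)\ge\varepsilon\}\le\Pr(V_n>M)+\delta^{1/2}M^{1/2}/\varepsilon .
$$
Letting $n\to\infty$, then $\delta\to0$, then $M\to\infty$ gives (1). Under (H), the same lines hold with $|\cdot|_H$, Lemma 2.1(b), and $C\delta^{1/4}$ in place of $\delta^{1/2}$.

The process $U_n$ is continuous outside the event $\{V_n=\infty\}$, whose probability tends to zero. The criterion of Section 2 therefore gives $U_n\rightsquigarrow\mathbb G$, with $\mathbb G$ continuous.

**Bias.** If $\sqrt n\|R_n\|_\infty=o_{\mathbb P}(1)$, then (5) follows from (3) and Slutsky's lemma. By (4) and (A1), this is the case under (U).

Conversely, suppose that (5) holds. The map $\omega(\cdot,\delta)$ is continuous on $\ell^\infty(\mathbb T)$ and $\mathbb G$ has continuous paths, so $\sqrt n(\hat\psi-\psi)$ satisfies (1) by the portmanteau theorem. By (3), so does $\sqrt nR_n$. For every integer $m\ge1$,
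$$
\sqrt n\|R_n\|_\infty\le\max_{0\le k\le m}\sqrt n|R_n(k/m)|+\omega(\sqrt nR_n,1/m).
$$
The maximum is $o_{\mathbb P}(1)$ by (4), (A1) and (A4). Letting $n\to\infty$ and then $m\to\infty$ gives $\sqrt n\|R_n\|_\infty=o_{\mathbb P}(1)$. ∎

### A.3 Proof of Corollary 5.2

Since $\mu_a$ is 1-Lipschitz, (A5) implies (6). It remains to derive (H) from (6) and (A5′).

For any $g$ we have $\omega(g,2\delta)\le2\omega(g,\delta)$, so $2^j\omega(g,2^{-j})$ increases to a limit $K(g)\in[0,\infty]$. Subdividing $[s,t]$ gives $|g(s)-g(t)|\le(|s-t|+2^{-j})K(g)$ for every $j$. Thus $K(g)$ is a Lipschitz constant for $g$, and
$$
|g|_H^2\le K(g)\sup_{s,t}|g(s)-g(t)|.
$$
By (A5′) and monotone convergence, $\mathbb EK(\hat\mu_a(\cdot,X))\le L$. Hence $\mathbb PK(\hat\mu_a(\cdot,X))=O_{\mathbb P}(1)$. With (6) this gives (H), and Theorem 5.1 applies. ∎

### A.4 Proof of Corollary 5.3

Let $\tilde\mu_a$ be the interpolant and $\tilde\varphi$ the resulting score. Since $\mu_a$ is 1-Lipschitz, the slope of $\tilde\mu_a$ on each cell has $L_2(\mathbb P)$ norm at most $1+2m_ne_n$. This gives (S). Next,
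$$
\sup_t\|\tilde\mu_a(t)-\mu_a(t)\|\le e_n+1/m_n=O_{\mathbb P}(1/m_n),
$$
which gives (U). By (2),
$$
\|\tilde\varphi(t)-\hat\varphi(t)\|\le2\kappa_n(2e_n+1/m_n)=o_{\mathbb P}(1),
$$
so (A3) is preserved. Theorem 5.1 applies.

For the last claim, (A5) gives $e_n=o_{\mathbb P}(1)$ and (U) gives $e_n\|\hat\pi-\pi\|=o_{\mathbb P}(n^{-1/2})$. So $m_n=\lceil(e_n+1/n)^{-1}\rceil$ meets all three requirements. ∎

### A.5 Proof of Theorem 5.4

**The case $r\ge1$.** Fix $t$ and a matching $(p_j,q_j)$, and put $\delta_j=\|p_j-q_j\|_\infty$. For $u\in[0,1]$, let $\ell_j(u)$ be the lifetime of the point $(1-u)p_j+uq_j$, and let $\lambda_j(u)$ be its tent evaluated at $t$. These functions are Lipschitz in $u$, with constants $2\delta_j$ and $\delta_j$ respectively. Set
$$
M=\max_j\ell_j,\qquad \sigma=\sum_j\ell_j^r,\qquad F=\sigma^{-1}\sum_j\ell_j^r\lambda_j .
$$
Both diagrams are nonempty, so $\sigma\ge M^r>0$ on $[0,1]$ and $F$ is Lipschitz. Both $\lambda_j$ and $F$ lie in $[0,M/2]$. Hence, for almost every $u$,
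$$
|F'|=\Bigl|\sum_j\frac{\ell_j^r}{\sigma}\lambda_j'+\sum_j\frac{r\ell_j^{r-1}\ell_j'}{\sigma}(\lambda_j-F)\Bigr|
\le\sum_j\delta_j+\sum_j\frac{rM^{r-1}\,2\delta_j}{M^r}\cdot\frac M2=(1+r)\sum_j\delta_j .
$$
Since $F(0)=\phi(t;\mathcal D)$ and $F(1)=\phi(t;\mathcal D')$, integrating and taking the infimum over matchings proves the bound.

**The case $r<1$.** Take $\mathcal D=\{(0,1)\}$ and $\mathcal D'=\{(0,1),(0,\epsilon)\}$ with $0<\epsilon\le1/2$. Then $W_1\le\epsilon/2$, while at $t=1/2$ the silhouettes differ by $\epsilon^r/\{2(1+\epsilon^r)\}\ge\epsilon^r/4$. The ratio is unbounded as $\epsilon\to0$. ∎

### A.6 Proof of Proposition 6.1

Conditions (A1) and (A2) hold in all three examples. So does (A3), uniformly in $t$, once $\sup_t\|g_n(t)\|\to0$, because $\phi$ is bounded and $\hat\pi\to1/2$.

Let $\hat\psi^\circ$ be the estimator with the same $\hat\pi$ and with $g_n=0$. Theorem 5.1 gives $\sqrt n\|\hat\psi^\circ\|_\infty=O_{\mathbb P}(1)$. By (2),
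$$
\sqrt n(\hat\psi-\hat\psi^\circ)(t)=J_n(t):=\sqrt n\,\mathbb P_n\{(1-A/\hat\pi)\,g_n(t,X)\}.
$$
It therefore suffices to check the remaining assumptions and show that $\|J_n\|_\infty\to\infty$ in probability.

**Moving bias.** The function $g_n$ is 1-Lipschitz and bounded by $\epsilon_n$, so (A5) and (A5′) hold. For each fixed $t$ it vanishes for all large $n$, so (A4) holds. But
$$
J_n(\epsilon_n)=\sqrt n\,\epsilon_n\,\frac{\hat\pi-\mathbb P_nA}{\hat\pi}=\frac{n^{1/4}}{16\hat\pi}+o_{\mathbb P}(1).
$$

**Rapid oscillation.** Here $\rho_n=0$ and $|g_n|\le n^{-1/3}$, so (U) and (A5) hold. Almost surely $X_1,\dots,X_n$ are linearly independent over $\mathbb Q$. Kronecker's theorem (Hardy and Wright, 2008, Chapter XXIII) then says that $\{(uX_1,\dots,uX_n):u\ge0\}$ is dense modulo $2\pi$. So the numbers $\cos(uX_i)$ can approximate all the signs $1-2A_i$ at once. For fixed $n$, it follows that
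$$
\sup_{0\le u\le M}\mathbb P_n\{(1-2A)\cos(uX)\}\uparrow1\quad\text{almost surely as }M\to\infty .
$$
Choose a deterministic $M_n$ for which this supremum exceeds $1/2$ with probability at least $1-1/n$. On that event, $\|J_n\|_\infty\ge n^{1/6}/2$.

**Rare spikes.** Again $\rho_n=0$, so (U) holds. The Lipschitz constant of $g_n(\cdot,X)$ is at most $K_n\mathbf 1\{K_nX\le1\}$, which has mean 1. Hence (A5′) holds with $L=2$. Also
$$
\sup_t\|g_n(t)\|^2\le(K_nh_n)^2\cdot\frac{2h_n}{K_n}=2n^{-1/10}\to0 .
$$
Call an index $i$ active if $K_nX_i\le1$. The probability that no index is active is at most $\exp(-n^{1/10})$. The expected number of active pairs with $|K_nX_i-K_nX_j|\le h_n$ is at most $n^2K_n^{-2}h_n=n^{-2/15}$.

With probability tending to one, there is therefore an active index $i$ and no such pair. At $t=K_nX_i$ only the $i$th summand of $J_n$ is then nonzero, and
$$
|J_n(t)|=\frac{K_nh_n}{\sqrt n}=n^{1/15}\to\infty .\qquad ∎
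$$
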